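# A (3+ε)-Approximation for Knapsack Median in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Knapsack median asks for a set of facilities, of total weight within a budget, that minimizes the sum of the distances from clients to the set. The best published approximation ratio we know of is $6.387+\epsilon$. It is obtained by solving linear programs for an enumerated family of sparsified instances, and the exponent of the running time grows with $1/\epsilon$. We replace the enumeration by a recursion and obtain a $(3+\epsilon)$-approximation that never exceeds the budget. For fixed $\epsilon$, a metric given as an $n\times n$ matrix, and integer weights at most $W$, it runs in time $O(n^2\log^3 n\log W)$. The algorithm is randomized, and becomes deterministic at the price of a larger power of $\log n$. The dependence on $\epsilon$ is exponential in $\mathrm{poly}(1/\epsilon)$.

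## 1 Introduction

An instance of KNAPSACK MEDIAN (KM) consists of clients $\mathcal C$, facilities $\mathcal F$, a metric $c$ on their union, facility weights $w_i\ge0$, and a budget $B$. We must open facilities of total weight at most $B$ so as to minimize the total distance from the clients to their nearest open facilities. Unit weights give $k$-MEDIAN.

Kumar [11] found the first constant-factor approximation that respects the budget. The constant fell to 34 [3], to 32 [15], and then to $17.46+\epsilon$ in the work of Byrka, Pensyl, Rybicki, Spoerhase, Srinivasan and Trinh [1], who brought sparsification to the problem. Combining sparsification with iterative rounding, Krishnaswamy, Li and Sandeep [10] reached $7.081+\epsilon$, and Gupta, Moseley and Zhou [6] reached $6.387+\epsilon$. If the budget may be slightly violated, the ratios $3.05$ [1] and $1+\sqrt3+\epsilon$ [7] are known. For $k$-MEDIAN, a recent preprint [14] approaches the hardness threshold $1+2/e$.

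All of these budget-respecting algorithms for KM solve an LP with a variable for each client–facility pair. Those with ratio below 32 also try $n^{\Omega(1/\epsilon)}$ guesses for the places where the optimal cost is concentrated. This paper removes both steps and lowers the ratio to $3+\epsilon$ (Theorem 2). For fixed $\epsilon$, the running time is within polylogarithmic factors of the size of the distance matrix. Quadratic time is needed for any constant ratio, already for $k$-MEDIAN [13].

The main new idea avoids the guessing. Suppose that an optimal facility $g$ serves a costly group of clients. In the analysis, we replace $g$ by the *lightest* set of facilities that serves this group almost for free, and let a recursive call compete with the modified solution. If the returned solution also serves the group almost for free, it has spent at least that much weight on it. A single exchange, which we can optimize directly, then recovers all the extra weight. Otherwise the group is costly in a solution that we know, and sampling locates it.

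The base case of the recursion needs a pseudo-approximation that loses a factor $3$ on distances but almost nothing on penalties. We obtain one by rounding a bi-point solution along a nearest-neighbor forest.

Several ingredients come from earlier work. Our notion of sparsity adapts those of [1, 10], and passing through a pseudo-approximation is the strategy of Li and Svensson [12]. Confining an unknown facility to a ball around a nearby point is the leader technique of [5], and leaders are sampled in proportion to cost in [4]. Other sources are credited where they are used.

### 1.1 Preliminaries

Let $V=\mathcal F\cup\mathcal C$ and $n=|V|$. Distinct points may be at distance zero. Clients have unit demand, weights are integers in $[0,W]$ with $W\ge2$, and the instance is feasible with optimal cost $\mathrm{OPT}$. Running times count arithmetic operations. We write $c(p,S)=\min_{q\in S}c_{pq}$, with $c(p,\emptyset)=\infty$, and $\mathrm{Ball}(p,R)=\{q\in V:c_{pq}\le R\}$.

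Assume that $1/\epsilon$ is an integer and at least $100$, and set
$$\beta=3+2\epsilon,\qquad K=\frac{400}{\epsilon},\qquad N=\frac1{\epsilon^{2}},\qquad \tau=\frac{\epsilon}{960NK},\qquad \theta=\frac{\epsilon\tau}{100}=\Theta(\epsilon^5).$$

For a nonempty $D\subseteq\mathcal C$ and $z>0$, the *$z$-radius* of a point $p$ is the unique $r$ with $\sum_{j\in D}(r-c_{pj})^+=z$. By the triangle inequality, it is a 1-Lipschitz function of $p$.

## 2 A fast approximation algorithm for Knapsack Median

### 2.1 Kumar's bound as a penalty

The recursion works with instances in which a client may pay a penalty instead of connecting.

**Definition 1** A *penalized instance* $\mathcal I=(D,\pi)$ consists of $D\subseteq\mathcal C$ and a 1-Lipschitz function $\pi:V\to\mathbb R_{\ge0}$ such that $\sum_{j\in D}(\pi_p-c_{pj})^+\le1$ for every $p\in V$. For $S\subseteq\mathcal F$, let
$$\mathrm{cost}_{\mathcal I}(S)=\sum_{j\in D}\min\{c(j,S),\pi_j\},\qquad \gamma_p(S)=\min\{\beta\, c(p,S),\pi_p\},\qquad \Gamma_{\mathcal I}(S)=\sum_{j\in D}\gamma_j(S).$$

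We call $\gamma_j(S)$ the *charge* of $j$. Our aim is to match the weight of an unknown set $S$ at a cost of about $\Gamma_{\mathcal I}(S)$. The function $\gamma$ is $\beta$-Lipschitz, and $\beta\le4$. The definition implies $\pi_j\le1$ for $j\in D$, and
$$|D\cap\mathrm{Ball}(p,3\pi_p/4)|\le 4/\pi_p\qquad\text{whenever }\pi_p>0.\tag{1}$$
Deleting clients gives another penalized instance. So does replacing $\pi$ by $\min\{\pi,c(\cdot,a)+R\}$, for a point $a$ and $R\ge0$.

The initial penalties are the radii of Kumar [11].

**Lemma 1** *Let $\mathcal I_0=(\mathcal C,\pi)$, where $\pi_p$ is the $1$-radius of $p$. If $\mathrm{cost}_{\mathcal I_0}(S)<1$, then $\mathrm{cost}_{\mathcal I_0}(S)=\sum_{j\in\mathcal C}c(j,S)$.*

*Proof* Suppose $c(p,S)>\pi_p$ for some $p$. Then every client $j$ has $\min\{c(j,S),\pi_j\}\ge(\pi_p-c_{pj})^+$. These terms sum to $1$, a contradiction. □

### 2.2 Sparse solutions

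Fix $\mathcal I=(D,\pi)$ with $D\neq\emptyset$, and a set $S\subseteq\mathcal F$. Write $\gamma_p=\gamma_p(S)$, and let $r_p$ be the $\tau$-radius of $p$ with respect to $D$.

**Definition 2** For $g\in S$, let $X_g=\{j\in D:(3+\epsilon)c_{gj}\le\gamma_j\}$. The facility $g$ is *busy* if $\sum_{j\in X_g}c_{gj}\ge\tau$. A point $p$ is *exposed* if $\gamma_p>Kr_p$. The set $S$ is *sparse* if there is no busy facility and no exposed point.

The set $X_g$ contains every $j\in D$ with $\gamma_j=\beta c_{gj}$. Each $j\in X_g$ satisfies $3c_{gj}\le\pi_j\le\pi_g+c_{gj}$, so
$$X_g\subseteq\mathrm{Ball}(g,\pi_g/2).\tag{2}$$

**Lemma 2** *Suppose no facility of $S$ is busy and $p$ is exposed. Let $X=D\cap\mathrm{Ball}(p,r_p)$. Then $r_p<\pi_p/K$ and $\sum_{j\in X}\pi_j\ge\tau$. Moreover, $\gamma_q=\pi_q$ for all $q\in\mathrm{Ball}(p,10\pi_p/K)$.*

*Proof* We have $\pi_p\ge\gamma_p>Kr_p$, so $\pi_j\ge r_p$ on $X$. Since $|X|r_p\ge\tau$, the first two claims follow.

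The last claim is trivial for $S=\emptyset$. Otherwise let $g\in S$ be nearest to $p$, and suppose that $\pi_p\ge(3+3\epsilon/2)c_{gp}$. Then also $\gamma_p\ge(3+3\epsilon/2)c_{gp}$, and so
$$\gamma_p-(3+\epsilon)c_{gp}\ge\epsilon\gamma_p/8>50r_p.$$
The left side is 8-Lipschitz in $p$, hence $X\subseteq X_g$. For $j\in X$ we also have $c_{gj}\ge\gamma_p/4-r_p\ge r_p$. Thus $g$ is busy, a contradiction.

Therefore $\pi_p<(3+3\epsilon/2)c(p,S)$, which gives $\beta c(p,S)-\pi_p\ge\epsilon\pi_p/8=50\pi_p/K$. The left side is 5-Lipschitz in $p$, and the claim follows. □

In particular, a set $S$ that is not sparse has $\Gamma_{\mathcal I}(S)\ge\tau$.

### 2.3 Competing with a sparse solution

We use the following pseudo-approximation, proved in Section 3.

**Theorem 1** *Let $\mathcal I$ be a penalized instance, and let $\mathcal F'\subseteq\mathcal F$ have maximum weight $w_{\max}$ (zero if $\mathcal F'$ is empty). In time $\mathrm{poly}(1/\epsilon)\,n^2\log^2n$ we can compute a list of $O(1/\epsilon)$ sets with the following property. For every $S\subseteq\mathcal F'$ with $\Gamma_{\mathcal I}(S)\le3/4$, some listed set has weight at most $w(S)+Nw_{\max}$ and cost at most $\Gamma_{\mathcal I}(S)+18\epsilon$.*

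For sparse $S$, the additional weight can be avoided.

**Lemma 3** *There is a procedure $\mathrm{SPARSE}(\mathcal I)$ that lists $O(\epsilon^{-2}\log W)$ sets in time $\mathrm{poly}(1/\epsilon)\,n^2\log^2n\log W$. For every sparse $S$ with $\Gamma_{\mathcal I}(S)\le1/2$, some listed set has weight at most $w(S)$ and cost at most $\Gamma_{\mathcal I}(S)+21\epsilon$.*

*Proof* Put $\rho_p=Kr_p$. Scan $V$ in nondecreasing order of $\rho_p$, and make $p$ a *site* unless an earlier site lies within $10\rho_p$ of it. The *zone* of a site $a$ is $\mathrm{Ball}(a,5\rho_a)$. Zones are pairwise disjoint. Let $m_a$ be the least weight of a facility in the zone of $a$, or $\infty$ if there is none.

**The procedure.** Try each $\omega\in\{1/4,1/2,1,\dots,2^{\lceil\log_2W\rceil}\}$. Call a site $a$ *expensive* if $\pi_a>\rho_a$ and $m_a>\omega$. A client of $D$ is *inner* if it lies within $2\rho_a$ of an expensive site $a$, and *outer* otherwise. We solve two separate problems.

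- Select one facility $i\in\mathrm{Ball}(a,\rho_a)$ for each expensive site $a$, skipping $\omega$ if this is impossible. The price of $i$ is the sum of $\min\{c_{ij},\pi_j\}$ over the inner clients of $a$. Round prices up to multiples of $\epsilon/n$. For each multiple $z\le1$ of $\epsilon$, find a lightest selection of rounded price at most $z$. The knapsack dynamic program does this in time $O(n^2/\epsilon)$.
- Let $\mathcal I^\circ$ consist of the outer clients, with penalties $\pi^\circ_p=\min\{\pi_p,\min_a(c_{pa}+\rho_a)\}$, where $a$ ranges over the expensive sites. Apply Theorem 1 to $\mathcal I^\circ$ and the facilities of weight at most $2\omega$.

List all unions of one answer to each problem. Any selection puts a facility within $c_{ja}+\rho_a$ of $j$, for each expensive $a$. So the cost of a union in $\mathcal I$ is at most the price of the selection plus the cost of the second answer in $\mathcal I^\circ$.

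**Saving weight.** No site is exposed, so each site $a$ with $\pi_a>\rho_a$ has a facility $s(a)\in S$ within distance $\rho_a$. Fix one for each such site and call it *designated*. Let $E_\omega$ consist of

- the undesignated facilities of $S$ of weight more than $\omega$, and
- the facilities $s(a)$ of weight more than $2\omega$ for which $m_a\le\omega$.

To *demote* a facility of the first kind, delete it. To demote one of the second kind, replace it by a lightest facility of its zone. Either operation saves weight more than $\omega$.

Fix the smallest tried $\omega$ with $|E_\omega|\le4N$. It exists because $E_\omega$ is empty for the largest one. Demote all of $E_\omega$ and, if $\omega>1/4$, also $4N$ members of $E_{\omega/2}$. Perform all removals before adding the replacements, and call the result $S'$.

If $\omega>1/4$, we save at least $2N\omega$. If $\omega=1/4$, all facilities of weight at most $2\omega$ have weight zero. In both cases
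$$w(S')+Nw_{\max}\le w(S),\tag{3}$$
where $w_{\max}$ is the maximum weight in our call to Theorem 1.

Every site $a$ has $\pi_a\le\rho_a$ or has a facility of $S'$ in its zone, so $\gamma_a(S')\le20\rho_a$. Every point $p$ is within $10\rho_p$ of a site $a$ with $\rho_a\le\rho_p$, so $\gamma_p(S')\le60\rho_p$.

A client whose charge increases had $\gamma_j(S)=\beta c_{gj}$ for some demoted $g$. It lies in $X_g$, and its charge increases by at most $\gamma_g(S')\le60Kr_g$. Since $g$ is not busy,
$$|X_g|\,r_g\le\tau+\sum_{j\in X_g}c_{gj}\le2\tau.$$
There are at most $8N$ demotions, hence
$$\Gamma_{\mathcal I}(S')\le\Gamma_{\mathcal I}(S)+960NK\tau=\Gamma_{\mathcal I}(S)+\epsilon.\tag{4}$$

**Splitting $S'$.** The designated facilities of expensive sites were not demoted. Let $S^\circ$ be the rest of $S'$. Each member of $S^\circ$ either has weight at most $\omega$, or has weight at most $2\omega$ and lies in the zone of a site that is not expensive. So $S^\circ$ avoids all expensive zones and is admissible in our call to Theorem 1.

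For an inner client of $a$, the nearest facility of $S'$ is therefore $s(a)$. The first problem thus yields a selection of weight at most $w(S')-w(S^\circ)$ and price at most $\sum_{j\text{ inner}}\gamma_j(S')+2\epsilon$.

For an outer client $j$ and an expensive site $a$,
$$\pi_j^\circ\le c_{ja}+\rho_a\le3(c_{ja}-\rho_a)\le3c_{j,s(a)}.$$
Hence $\Gamma_{\mathcal I^\circ}(S^\circ)\le\sum_{j\text{ outer}}\gamma_j(S')\le3/4$. Theorem 1, together with (3) and (4), completes the proof. □

### 2.4 Exchanging and locating

Two subroutines operate on a known set $A\subseteq\mathcal F$. Let $\sigma(j)$ be a fixed nearest facility of $A$ to $j$. When $A$ is empty, all terms involving $\sigma(j)$ are omitted.

The first subroutine closes a set $T\subseteq A$ and opens a set $G\subseteq\mathcal F$ with $|G|\le1$. For $\mathcal I=(D,\pi)$, put $e_j(G)=\min\{\pi_j,c(j,G)\}$. The cost of $(A\setminus T)\cup G$ is at most
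$$\mathrm{est}(G,T)=\sum_{j\in D}\min\{e_j(G),c(j,A)\}+\sum_{j\in D:\,\sigma(j)\in T}\bigl(e_j(G)-c(j,A)\bigr)^+ .$$

**Lemma 4** *There is a procedure $\mathrm{EXCHANGE}(\mathcal I,A)$ that lists $O(1/\theta)$ sets in time $\mathrm{poly}(1/\theta)\,n^2\log n$. Whenever $\mathrm{est}(G,T)\le1-4\theta$, some listed set has weight at most $w(A)-w(T)+w(G)$ and cost at most $\mathrm{est}(G,T)+4\theta$.*

*Proof* Fix $G$. The first sum does not depend on $T$. The second has the form $s(T)=\sum_{i\in T}s_i$, with sizes $s_i\ge0$ computable in total time $O(n)$. We construct $\mathrm{poly}(1/\theta)$ candidates such that every $T$ with $s(T)\le1$ has a candidate $T'$ with $w(T')\ge w(T)$ and $s(T')\le s(T)+3\theta$.

Call $i$ *large* if $s_i>\theta$. Round large sizes up to multiples of $\theta^2$, which adds at most $\theta$ to $s(T)$. By dynamic programming, find a heaviest set of large items for each rounded capacity up to $2$.

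Sort the other items by nonincreasing $w_i/s_i$, with items of size zero first. For each $k\le1/\theta+1$, take the shortest prefix of size at least $k\theta$, or all these items if there is no such prefix. One of these prefixes weighs at least as much as the small part of $T$ and exceeds its size by at most $2\theta$. The candidates are the unions of a set of large items and a prefix.

This takes time $\mathrm{poly}(1/\theta)\,n\log n$ for each $G$. Finally, for each multiple $z\le1$ of $\theta$, take the candidate pair with $\mathrm{est}(G,T')\le z$ that minimizes $w(G)-w(T')$, and list $(A\setminus T')\cup G$. □

The second subroutine takes $\mathcal I'=(D,\pi')$ and a set $A$ with $\mathrm{cost}_{\mathcal I'}(A)\le1$. Let $\hat c_j=\min\{c(j,A),\pi'_j\}$. Each $j\in D$ places mass $\hat c_j$ on itself and mass $\hat c_j$ on $\sigma(j)$. This defines a measure $\mu$ on $V$ of total mass at most $2$. The procedure $\mathrm{LOCATE}(\mathcal I',A)$ returns a set of points that meets every ball of mass at least $\theta^3/2$.

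It suffices to meet the smallest such ball around each of the $n$ centers. By averaging, some point lies in a $\theta^3/4$ fraction of the balls not yet met. So the greedy algorithm returns $O(\theta^{-3}\log n)$ points, in time $\mathrm{poly}(1/\theta)\,n^2\log n$.

The next lemma shows that one of the two subroutines always applies.

**Lemma 5** *Let $\mathcal I=(D,\pi)$, let $p$ be a point with $P=\pi_p>0$, and let $X\subseteq D\cap\mathrm{Ball}(p,P/2)$. Put $\delta=\theta P$, $\eta=\theta^2P/2$ and $X^+=\{q\in V:c(q,X)\le\delta\}$. Say that $Z\subseteq\mathcal F$* covers *a set of clients if at most $\theta/P$ of them are farther than $\eta$ from $Z$. There is a set $Y$ with $X\subseteq Y\subseteq D\cap X^+$ and the following properties.*

*(a) If $Z$ covers $Y$, then $\sum_{j\in Y}\gamma_j(Z)\le3\theta$.*

*(b) Let $\mathcal I'=(D,\pi')$ satisfy $\pi'\le\pi$ everywhere and $\pi'\ge\eta$ on $Y$. Let $A\subseteq\mathcal F$, and suppose that the measure of $(\mathcal I',A)$ has $\mu(X^+)<\theta^3/2$. Then some $T\subseteq A$ covers $Y$ and satisfies*
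$$\mathrm{est}(G,T)\le\mathrm{cost}_{\mathcal I'}(A)+\sum_{j\in Y}e_j(G)+10\theta$$
*for every $G$ such that $e_j(G)\le\pi'_j$ for all $j\in D$. Here $\mathrm{est}$ and $e_j$ refer to $\mathcal I$.*

*Proof* We have $X^+\subseteq\mathrm{Ball}(p,3P/4)$. So $\pi\le2P$ on $X^+$, and $|D\cap X^+|\le4/P$ by (1). The sets $Y_k=\{j\in D:c(j,X)\le2k\eta\}$, for $0\le k\le1/\theta$, are nested subsets of $X^+$. Choose $k<1/\theta$ with $|Y_{k+1}\setminus Y_k|\le4\theta/P$, and let $Y=Y_k$.

For (a), the sum is at most $(4/P)\cdot4\eta+(\theta/P)\cdot2P\le3\theta$.

For (b), let $T=\{i\in A:c(i,Y)\le\eta\}$, a subset of $X^+$. A client of $Y$ that is farther than $\eta$ from $T$ is also farther than $\eta$ from $A$, so it places mass at least $\eta$ on itself. Since $\mu(X^+)<\theta^3/2=\eta\theta/P$, the set $T$ covers $Y$.

Call $j\in D\setminus Y$ *displaced* if $\sigma(j)\in T$ and $c(j,A)<\pi'_j$. A displaced client outside $Y_{k+1}$ is farther than $2\eta$ from $Y$, so it places mass more than $\eta$ on $T$. There are at most $\theta/P$ such clients, and hence at most $5\theta/P$ displaced clients in all.

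It remains to bound the contribution of each client to $\mathrm{est}(G,T)$. A client of $Y$ contributes at most $e_j(G)$. A displaced client contributes $e_j(G)\le\pi_j\le\hat c_j+\pi_{\sigma(j)}\le\hat c_j+2P$. Every other client contributes at most $\hat c_j$. □

### 2.5 The recursive algorithm

Algorithm 1 does not take a budget as input. It returns a light solution for each of $O(1/\theta)$ cost targets. This allows a recursive call to compete with a set whose weight is unknown and may exceed $B$.

**Algorithm 1** $\mathrm{SOLVE}(\mathcal I=(D,\pi),\,t)$

1: **if** $D=\emptyset$ **then return** $\{\emptyset\}$
2: $L\leftarrow\mathrm{SPARSE}(\mathcal I)$; $\;Q_1\leftarrow\{\pi\}$; $\;Q_k\leftarrow\emptyset$ for $k>1$
3: **if** $t=0$ **then** go to line 11
4: **for** $k=1,\dots,1/\theta$ and each $\pi'\in Q_k$ **do**
5: $\quad\mathcal I'\leftarrow(D,\pi')$
6: $\quad$**for** each $A\in\mathrm{SOLVE}(\mathcal I',t-1)\cup\{\mathcal F\}$ with $\mathrm{cost}_{\mathcal I'}(A)\le1$ **do**
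7: $\qquad L\leftarrow L\cup\mathrm{EXCHANGE}(\mathcal I,A)$
8: $\qquad$**for** each $a\in\mathrm{LOCATE}(\mathcal I',A)$ **do**
9: $\qquad\quad L\leftarrow L\cup\mathrm{SOLVE}\bigl((D\setminus\mathrm{Ball}(a,4\pi_a/K),\pi),\,t-1\bigr)$
10: $\qquad\quad$add $\min\{\pi,c(\cdot,a)+\ell\theta\pi_a/2\}$ to $Q_{k+1}$ for $\ell=0,\dots,6/\theta$
11: **return**, for each multiple $z\le1$ of $\theta$, a lightest set in $L$ with $\mathrm{cost}_{\mathcal I}\le z$, if there is one

**Lemma 6** *If $\Gamma_{\mathcal I}(S)\le\min\{1/2,t\theta\}$, then $\mathrm{SOLVE}(\mathcal I,t)$ returns a set of weight at most $w(S)$ and cost at most $(1+\epsilon)\Gamma_{\mathcal I}(S)+22\epsilon$.*

*Proof* Assume $D\neq\emptyset$. Write $\Gamma=\Gamma_{\mathcal I}(S)$ and $M=(1+\epsilon)\Gamma+22\epsilon$, so that $M<3/4$. Call a set *good* if its weight is at most $w(S)$ and its cost in $\mathcal I$ is at most $M-\theta$. By line 11, it suffices to find a good set in $L$.

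We use induction on $t$. If $S$ is sparse, Lemma 3 provides a good set. Otherwise $\Gamma\ge\tau$, so $t>0$, and there are two cases.

**Case 1: some $g\in S$ is busy.** Let $P=\pi_g$, which is positive by (2), and let $\delta=\theta P$. We follow one function $\pi'\in Q_k$ through the rounds $k=1,2,\dots$. In the first round, $\pi'=\pi$ and we put $R=\infty$. In later rounds,
$$\pi'=\min\{\pi,c(\cdot,a)+R\}\quad\text{for some $a$ with } c_{ag}\le R.$$
In every round $e_j(\{g\})\le\pi'_j$ for all $j$. We show that a round either produces a good set or decreases $R$.

Apply Lemma 5 with $p=g$ and $X=\{j\in X_g:c_{gj}\le R-3\delta\}$, as (2) permits, and obtain $Y$. If $Y$ is nonempty, then $R\ge3\delta$ and $\pi\ge P/4$ on $Y$. Hence $\pi'\ge\eta$ on $Y$.

Suppose first that some set of facilities covers $Y$. Let $Z$ be a lightest one, and put $S'=(S\setminus\{g\})\cup Z$. We claim that
$$\Gamma_{\mathcal I'}(S')+\sum_{j\in Y}c_{gj}\le\Gamma-41\theta.\tag{5}$$

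Let $E=X_g\cup Y$. By (1), $|E|\delta\le4\theta$. A client outside $E$ has $\gamma_j(S)\ne\beta c_{gj}$, so its charge does not increase. Each $j\in E$ lies within $\delta$ of $X_g$, so $\gamma_j(S)\ge(3+\epsilon)c_{gj}-8\delta$. Since $g$ is busy, the old charges on $E$ total at least
$$3\sum_{j\in E}c_{gj}+\epsilon\tau-32\theta.$$

The new charges on $Y$ total at most $3\theta$, by Lemma 5(a). Each $j\in E\setminus Y$ has $R<c_{gj}+3\delta$, so its new charge is at most $\pi'_j\le c_{gj}+2R\le3c_{gj}+6\delta$. Thus $E$ contributes at most $3\sum_{j\in E}c_{gj}+27\theta$ to the left side of (5). As $\epsilon\tau=100\theta$, this proves (5).

By (5) and induction, line 6 examines a set $A$ with
$$w(A)\le w(S)-w_g+w(Z),\qquad \mathrm{cost}_{\mathcal I'}(A)\le(1+\epsilon)\Gamma_{\mathcal I'}(S')+22\epsilon.$$
If its measure has $\mu(X^+)<\theta^3/2$, take $T$ from Lemma 5(b). Since $T$ covers $Y$, we have $w(T)\ge w(Z)$, and therefore
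$$w(A)-w(T)+w_g\le w(S).$$
By (5), $\mathrm{est}(\{g\},T)\le M-31\theta$. Lemma 4 shows that line 7 adds a good set.

Suppose instead that no set covers $Y$. Line 6 examines $A=\mathcal F$, whose cost is at most $\Gamma$. Lemma 5(b) then forces $\mu(X^+)\ge\theta^3/2$.

So unless the round produces a good set, it examines some $A$ with $\mu(X^+)\ge\theta^3/2$. In that event $X\ne\emptyset$, and so $R\ge3\delta$. The set $X^+$ lies in the ball around $g$ of radius $\min\{R-2\delta,P/2+\delta\}$, and line 8 finds a point $a'$ in this ball.

Since $P/4\le\pi_{a'}\le2P$, the radii in line 10 have spacing at most $\delta$ and reach $3P/4$. One of them, $R'$, therefore satisfies
$$c_{a'g}\le R'\le\min\{R-\delta,\;P/2+2\delta\}.$$
We follow $(a',R')$ in the next round. An unsuccessful round requires $R\ge3\delta$, so one of the first $1/\theta$ rounds produces a good set.

**Case 2: no facility is busy, and some point $p$ is exposed.** Let $P=\pi_p$, and consider the first round, in which $\mathcal I'=\mathcal I$. Apply Lemma 5 to $X=D\cap\mathrm{Ball}(p,r_p)$. By Lemma 2 and $\theta\le1/K$, we have $X^+\subseteq\mathrm{Ball}(p,2P/K)$. Also $\gamma_j(S)=\pi_j$ on $Y$, and $\sum_{j\in Y}\pi_j\ge\tau$.

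If some set covers $Y$, let $Z$ be a lightest one and put $S'=S\cup Z$. Lemma 5(a) gives
$$\Gamma_{\mathcal I}(S')\le\Gamma-\sum_{j\in Y}\pi_j+3\theta\le\Gamma-\theta.$$
By induction, line 6 examines a set $A$ of weight at most $w(S)+w(Z)$ and cost at most $(1+\epsilon)\Gamma_{\mathcal I}(S')+22\epsilon$. If $\mu(X^+)<\theta^3/2$, Lemma 5(b) provides $T$ with $w(T)\ge w(Z)$ and
$$\mathrm{est}(\emptyset,T)\le M-\epsilon\tau+14\theta=M-86\theta.$$
Then line 7 adds a good set.

In every other situation, some examined $A$ has $\mu(X^+)\ge\theta^3/2$; as before, take $A=\mathcal F$ if no cover exists. Line 8 then finds a point $a$ with $c_{ap}\le2P/K$. Let $E=D\cap\mathrm{Ball}(a,4\pi_a/K)$. Since $3P/4\le\pi_a\le5P/4$,
$$X\subseteq E\subseteq\mathrm{Ball}(p,7P/K).$$
By Lemma 2, deleting $E$ lowers the total charge of $S$ by exactly $\sum_{j\in E}\pi_j\ge\tau$. Apply induction to the call in line 9, and let the clients of $E$ pay their penalties. The resulting set has weight at most $w(S)$ and cost at most $M-\epsilon\tau$ in $\mathcal I$, so it is good. □

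### 2.6 A $(3+\epsilon)$-approximation algorithm

**Theorem 2** *Let $0<\epsilon\le1/2$. For KM with an $n\times n$ distance matrix and integer weights in $[0,W]$, a feasible solution of cost at most $(3+\epsilon)\mathrm{OPT}$ can be found*

*(a) with probability at least $1/2$, in time $2^{O(\epsilon^{-10}\log(1/\epsilon))}\,n^2\log^3n\log W$, by an algorithm whose output is always feasible;*

*(b) deterministically, in time $(\epsilon^{-1}\log n)^{O(\epsilon^{-10})}\,n^2\log W$.*

*Proof* We prove the ratio $3+446\epsilon$ for $\epsilon$ as in Section 1.1. Rescaling $\epsilon$ then gives the statement.

**Scaling.** We first estimate OPT by the bottleneck method of Hochbaum and Shmoys [8]. For a distance $\Delta$, choose a maximal set of clients that are pairwise more than $2\Delta$ apart, and open a lightest facility within $\Delta$ of each. This succeeds within the budget whenever $\Delta$ is at least the largest connection distance in an optimal solution.

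Binary search over the entries of the matrix therefore finds, in time $O(n^2\log n)$, a value $\Delta\le\mathrm{OPT}$ and a feasible solution of cost at most $3n\Delta$. If $\Delta=0$, we are done. Otherwise, one of $O(\log n)$ rescalings of the metric has $1/20\le\mathrm{OPT}\le1/10$.

For each rescaling, run $\mathrm{SOLVE}(\mathcal I_0,1/\theta)$ with $\mathcal I_0$ from Lemma 1. Among the returned sets and the bottleneck solution, output the feasible one of least true cost.

**Cost.** At the right scale, an optimal set $S$ has $\Gamma_{\mathcal I_0}(S)\le\beta\,\mathrm{OPT}\le1/2$. Lemma 6 gives a set of weight at most $B$ whose cost in $\mathcal I_0$ is at most
$$(1+\epsilon)\beta\,\mathrm{OPT}+22\epsilon\le(3+446\epsilon)\mathrm{OPT}<1.$$
By Lemma 1, its true cost obeys the same bound.

**Time.** Suppose that LOCATE returns at most $s$ points. Then $|Q_{k+1}|=O(s\theta^{-2}|Q_k|)$, so one call of SOLVE makes $(s/\theta)^{O(1/\theta)}$ subroutine calls and recursive calls. The depth of the recursion is $1/\theta$. By Lemmas 3 and 4, the total time over all rescalings is
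$$(s/\theta)^{O(\theta^{-2})}\,n^2\log^3n\log W.$$
Taking $s=O(\theta^{-3}\log n)$ proves (b).

For (a), let LOCATE instead draw $s=\theta^{-5}$ independent points in proportion to $\mu$, or none if $\mu=0$. A given ball of mass at least $\theta^3/2$ is missed with probability at most $\xi=\exp(-\theta^{-2}/4)$.

The inductive step of Lemma 6 relies on at most $1/\theta$ recursive calls and at most $1/\theta$ balls. Each comparison set, and each ball, is determined before the corresponding call draws its random bits. So the failure probability $\phi_t$ of that lemma satisfies $\phi_0=0$ and $\phi_t\le(\phi_{t-1}+\xi)/\theta$. Hence $\phi_{1/\theta}\le(2/\theta)^{1/\theta}\xi<1/2$. □

## 3 A pseudo-approximation algorithm with penalties

This section proves Theorem 1. Fix $\mathcal I=(D,\pi)$ and $\mathcal F'$, and define
$$\mathrm{val}(A)=\sum_{j\in D}\min\{\tfrac32c(j,A),\pi_j\}\ \ge\ \mathrm{cost}_{\mathcal I}(A).$$

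### 3.1 Solving the Lagrangian relaxation

We use the greedy algorithm of Jain et al. [9], modified to ignore small improvements. Thorup [16] gave a fast approximate version of this greedy algorithm. We include a proof because the coefficient of the weights must be exactly one.

**Lemma 7** *Given $\lambda\ge0$, in time $\mathrm{poly}(1/\epsilon)\,n^2\log n$ we can find $A_\lambda\subseteq\mathcal F'$ such that, for all $S\subseteq\mathcal F'$,*
$$\lambda w(A_\lambda)+\mathrm{val}(A_\lambda)\le\lambda w(S)+\Gamma_{\mathcal I}(S)+3\epsilon/2.$$

*Proof* Put $f_i=2\lambda w_i/3$ and $\bar\pi=2\pi/3$. Start with $A=\emptyset$ and all clients of $D$ active, and increase a clock $t$ from zero. A client $j$ becomes inactive as soon as $t\ge\min\{\bar\pi_j,c(j,A)\}$. At that moment, set $\alpha_j=t$ and $u_j=\min\{\bar\pi_j,c(j,A)\}$.

An active client offers $(t-c_{ij})^+$ to facility $i$. An inactive client offers $u_j-c_{ij}$ if $u_j\ge(1+\epsilon)c_{ij}+\epsilon/n$, and zero otherwise. When the offers to some $i\in\mathcal F'\setminus A$ reach $f_i$, add $i$ to $A$. In the same event, every client with a positive offer to $i$ becomes or remains inactive, with $u_j=c_{ij}$. Openings are processed one at a time, and we stop when no client is active.

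The offers pay exactly for the opened facilities, so
$$f(A)+\sum_{j\in D}\min\{\bar\pi_j,c(j,A)\}\le f(A)+\sum_{j\in D}u_j=\sum_{j\in D}\alpha_j.$$
Offers grow continuously with the clock and never increase at an event. Offers to open facilities are zero. So the total offer to any $i\in\mathcal F'$ never exceeds $f_i$.

Fix $i\in\mathcal F'$ and any $k$ clients, numbered in order of deactivation, and let $d_j=c_{ij}$. Consider the state just before the event that deactivates $j$. Each active client $h$ offers at least $\alpha_j-d_h$.

If $h<j$ is inactive, then $u_h$ is either $\bar\pi_h$ or a distance to an open facility. Since $j$ is still active, $\alpha_j\le u_h+d_h+d_j$. So every $h<j$ offers at least $\alpha_j-d_j-(2+\epsilon)d_h-\epsilon/n$. Adding the offers gives
$$k\alpha_j\le f_i+(j-1)d_j+(2+\epsilon)\sum_{h<j}d_h+\sum_{h\ge j}d_h+k\epsilon/n.$$
When we sum over $j$, the coefficient of $d_j$ is $(j-1)+(2+\epsilon)(k-j)+j\le(2+\epsilon)k$. Hence
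$$\sum_{j\le k}\alpha_j\le f_i+(2+\epsilon)\sum_{j\le k}d_j+k\epsilon/n.$$

Group the clients with $(2+\epsilon)c(j,S)<\bar\pi_j$ by their nearest facility in $S$, and apply this bound to each group. For the other clients, use $\alpha_j\le\bar\pi_j$. Multiplying the total by $3/2$ proves the inequality.

For the running time, store each total offer as an affine function of $t$, and keep the predicted opening times in a heap. The clock passes each $c_{ij}$ once, at a cost of $O(\log n)$. Since $u_j\le1$, each client changes its state $O(\epsilon^{-1}\log(n/\epsilon))$ times. Each change costs $O(n)$, including rebuilding the heap. □

### 3.2 Rounding a bi-point solution

For an unbalanced bi-point solution we use the star rounding of [12], in its knapsack form [1]. For a balanced one we use a nearest-neighbor forest, a structure that goes back to [2]. As in [7], we limit correlations by stopping the pairwise rounding early.

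**Lemma 8** *Let $F_1,F_2\subseteq\mathcal F'$, let $a,b\ge0$ with $a+b=1$, and let $v=a\,\mathrm{val}(F_1)+b\,\mathrm{val}(F_2)$. In time $O(n^2\log n)$ we can find a set of weight at most $aw(F_1)+bw(F_2)+Nw_{\max}$ and cost at most $(1+14\epsilon)v$.*

*Proof* By symmetry, assume $a\le b$. Treat $F_1$ and $F_2$ as disjoint by duplicating their common facilities. We will partition their union into *pieces*, each with a variable in $[0,1]$. Value $1$ opens the $F_1$-part of the piece, and value $0$ opens its $F_2$-part. The opened weight extends to an affine function $\Psi$ of the variables. All variables start at $a$, where $\Psi=aw(F_1)+bw(F_2)$.

For a client $j$ and $k=1,2$, let $i_k$ be its nearest facility in $F_k$, let $d_k=c(j,F_k)$, and let $v_k=\min\{3d_k/2,\pi_j\}$. Let $x$ and $y$ be the variables of the pieces containing $i_1$ and $i_2$. Call $j$ *ordinary* if $v_1,v_2<\pi_j$. For the other clients, define
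$$\varphi_j=\begin{cases}xd_1+(1-x)\pi_j&\text{if }v_1<\pi_j=v_2,\\ (1-y)d_2+y\pi_j&\text{if }v_2<\pi_j=v_1,\\ \pi_j&\text{if }v_1=v_2=\pi_j.\end{cases}$$
At integral points, $\varphi_j$ bounds the cost of $j$. At the starting point, $\varphi_j\le av_1+bv_2$. We will define $\varphi_j$ for ordinary clients with the same two properties, so $\Phi=\sum_j\varphi_j$ starts at no more than $v$.

A *step* takes two fractional variables and a direction in their plane along which $\Psi$ is constant. It orients this direction so that the derivative of $\Phi$ is nonpositive, and moves until one variable is integral. A step takes time $O(n)$.

**Case $a\le1/5$.** Attach each facility of $F_2$ to its nearest facility in $F_1$. The pieces are the resulting stars, or singletons if $F_1=\emptyset$. For an ordinary client, put
$$\varphi_j=(1-y)d_2+y(d_1+2d_2).$$
This is a valid bound, because the root of the star of $i_2$ is within $d_1+d_2$ of $i_2$. It starts at $ad_1+(1+a)d_2\le av_1+bv_2$.

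Here $\Phi$ is affine, so steps do not increase it. Perform steps until at most one star is fractional. Open its root, and give each of its leaves a separate variable with the current value. Perform steps on the leaves until at most one is fractional, and open that leaf. The two forced openings do not increase $\Phi$, and they add at most $2w_{\max}$ to $\Psi$.

**Case $a>1/5$.** Join each facility to its nearest facility on the other side, if there is one, breaking ties by a fixed order on pairs. These edges form a forest.

Each client adds $v_1+v_2$ to the *load* of $i_1$ and to the load of $i_2$. The total load is at most $10v$. Root each tree, and repeatedly select a lowest vertex whose remaining subtree has load more than $10v/N$, cutting off that subtree. At most $N$ vertices are selected.

The pieces are the selected vertices, as singletons, and the components left after deleting them from the forest. Each such component has load at most $10v/N$. We will open all selected vertices. Consequently, whenever a facility is closed at the end, the neighbor it chose is open.

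For an ordinary client, let $m=\min\{d_1,d_2\}$ and
$$\varphi_j=xy\,d_1+(1-x)(1-y)\,d_2+x(1-y)\,m+(1-x)y\,(m+d_1+d_2).$$
The last term is valid because, if $i_1$ and $i_2$ are both closed, the nearer one has an open neighbor within $d_1+d_2$. At the starting point,
$$\varphi_j=ad_1+bd_2+2abm\le\tfrac32(ad_1+bd_2)=av_1+bv_2.$$

Every $\varphi_j$ is nonincreasing in $x$ and nondecreasing in $y$. So we may begin by setting the variables of the selected vertices to the values that open them. This does not increase $\Phi$, and it adds at most $Nw_{\max}$ to $\Psi$.

The only nonlinear terms of $\Phi$ are the terms $-2m\,xy$, and the sum of $2m$ over the ordinary clients is at most $2v$. Define the *interaction* of two distinct pieces as the sum of $2m$ over the ordinary clients that involve both. Squared variables have nonpositive coefficients, so a step increases $\Phi$ by at most the interaction of its two pieces.

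While $k>1/\epsilon$ variables are fractional, perform a step on the fractional pair of least interaction. These pairs can be found by sorting all pairs once. The total increase is at most
$$\sum_{k>1/\epsilon}\frac{2v}{\binom k2}=4\epsilon v.$$

Finally, round each remaining variable in a direction that does not increase $\Psi$. The partial derivatives of $\varphi_j$ in $x$ and $y$ are at most $v_1+v_2$ in absolute value. Each of these roundings therefore increases $\Phi$ by at most the load of its piece. Together they add at most $10v/(\epsilon N)=10\epsilon v$. □

*Proof (Theorem 1)* If $w_{\max}=0$, list $\mathcal F'$. Otherwise, run the procedure below for each multiple $v\le1$ of $\epsilon$ with $\mathrm{val}(A_0)\le v$, where $A_\lambda$ is the set from Lemma 7.

For the analysis, take the multiple $v$ with $\Gamma_{\mathcal I}(S)+5\epsilon/2\le v<\Gamma_{\mathcal I}(S)+7\epsilon/2$. Lemma 7 gives
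$$\lambda w(A_\lambda)+\mathrm{val}(A_\lambda)\le\lambda w(S)+v-\epsilon\qquad\text{for all }\lambda\ge0.\tag{6}$$
In particular, this $v$ is tried.

If $\mathrm{val}(A_\lambda)\le v$ for $\lambda=1/w_{\max}$, list that set. By (6), its weight is at most $w(S)+w_{\max}$.

Otherwise, binary search over the multiples of $\epsilon/(nw_{\max})$ finds consecutive values $\lambda_2<\lambda_1$ whose sets satisfy $\mathrm{val}(F_2)\le v<\mathrm{val}(F_1)$. This takes $O(\log(n/\epsilon))$ calls to Lemma 7. Choose $a,b\ge0$ with $a+b=1$ and $a\,\mathrm{val}(F_1)+b\,\mathrm{val}(F_2)=v$.

Since $(\lambda_1-\lambda_2)w(F_2)\le\epsilon$, inequality (6) yields
$$\lambda_1w(F_k)+\mathrm{val}(F_k)\le\lambda_1w(S)+v\qquad(k=1,2).$$
Averaging, and using $\lambda_1>0$, we get $aw(F_1)+bw(F_2)\le w(S)$. List the set given by Lemma 8. Its weight is at most $w(S)+Nw_{\max}$, and its cost is at most $(1+14\epsilon)v\le\Gamma_{\mathcal I}(S)+18\epsilon$. □

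## 4 Discussion

Theorem 2 does not reach the hardness threshold $1+2/e$, and we do not know whether that threshold can be approached in nearly linear time. The factor $3$ arises in two separate places. In Section 3, it is the product of the factor $2$ of the greedy algorithm and the factor $3/2$ of the rounding. In Lemma 6, it is the price of knowing only a ball that contains a busy facility. A better ratio by this route would have to improve both.

We have not optimized the dependence on $\epsilon$, and the constants are far too large for practical use. It would be interesting to make this dependence polynomial. We have also not treated the variant with facility opening costs considered in [1, 15].
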